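# A Short Proof of the Equilibrium Characterization for SIS Epidemics under Game-Theoretic Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time, degree-based susceptible-infected-susceptible (SIS) dynamics of Hota, Sneh and Gupta, in which infected nodes do not activate and susceptible nodes stop activating when the prevalence exceeds a degree-dependent threshold. Their main theorem gives a condition for global extinction and, when that condition fails, determines whether an endemic equilibrium exists and identifies it. We give a short, self-contained proof under the original assumptions: the infection and recovery rates lie in $(0,1]$, and the infection rate times the largest degree is at most $1$. Extinction follows from one scalar inequality, which includes the critical case and gives an explicit decay bound. The endemic equilibrium follows from a monotone scalar equation. No spectral theory, comparison system or stability theorem for networked epidemics is needed.

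## 1. Introduction

During an outbreak, people who expect many contacts have more reason to stay at home than people who expect few. Different groups therefore withdraw at different levels of prevalence, and the epidemic evolves as a switched nonlinear system. Hota, Sneh and Gupta [1] derived such a system from a game played on an activity-driven network. The main result of their closed-loop analysis, [1, Theorem 4.9], describes its equilibria for heterogeneous node degrees.

In this work, we prove that theorem directly from the update rule. The proof rests on the fact that the groups interact through a single number, the overall prevalence.

### 1.1. Related work

The proof in [1] passes through the general discrete-time networked SIS model. It imports a threshold theorem from [2, 3], specializes it by a spectral radius computation, and transfers extinction to the switched system by comparison with an unswitched one. In [2], the extinction result is in turn proved with diagonal quadratic Lyapunov functions. Their construction uses the theory of nonnegative matrices, and the subcritical and critical cases are treated separately. We know of no other proof of [1, Theorem 4.9].

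The closest later work is that of Satapathi and Hota [4], who characterize the equilibria of a continuous-time model with partially effective protection. Their proof also invokes the general networked SIS theory. However, their Lemmas 1 and 2 obtain the existence and monotonicity of the endemic level from a scalar equation, as we do here. We also borrow their convention of appending a zero threshold.

The tools we use are classical. Reducing the equilibrium conditions to a scalar self-consistency equation is standard for degree-based models [5], and the equation we need already appears in the proof of [1, Proposition 4.8]. Linear Lyapunov functions weighted by a left Perron vector are well known for multigroup epidemics [6, 7], and the prevalence is a function of this kind. The invariance argument is that of [2, Lemma 1], and the idea of sorting equilibria by their set of active degrees comes from [1].

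### 1.2. Summary of contributions

After recalling the model in Section 2, we prove both parts of [1, Theorem 4.9], under its original assumptions, in Section 3. The main simplification is that, at or below the epidemic threshold, the prevalence $\bar x$ of the switched system itself satisfies

$$\bar x(k+1)\le \bar x(k)-\beta\,\bar x(k)^2,$$

where $\beta$ is the infection rate. This inequality replaces the imported stability theorem, the spectral computation and the comparison step. Removing the last of these also closes a gap, since the unswitched trajectory need not dominate the switched one (Remark 3.4).

Above the threshold, we shorten the argument of [1] and remove its dependence on [2, 3]. Existence, necessity and uniqueness follow together from one equivalence. The only auxiliary result is Proposition 3.1, which is proved in Appendix A.1 from the intermediate value theorem.

## 2. Closed-Loop SIS Epidemic Model

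Let $\mathcal D=\{d_1,\dots,d_p\}$ be the set of degrees that occur in the network, with $1\le d_1<\dots<d_p$. A fraction $m_d>0$ of the nodes has degree $d$, and $d_{\rm avg}:=\sum_{d\in\mathcal D}d\,m_d$. The parameters are the infection rate $\beta\in(0,1]$, the recovery rate $\delta\in(0,1]$ and the loss upon infection $L>0$.

A state is a vector $x\in[0,1]^p$, where $x_d$ is the infected fraction among nodes of degree $d$. Its *prevalence* is $\bar x:=\sum_{d\in\mathcal D}m_dx_d$. An equilibrium is a state fixed by the dynamics, and it is *endemic* if it is nonzero.

**Definition 2.1** ([1, Section 4.3]). The closed-loop dynamics is

$$x_d(k+1)=(1-\delta)\,x_d(k)+\big(1-x_d(k)\big)\,a_d(k)\,\beta d\,\bar x(k),\qquad d\in\mathcal D,\tag{2.1}$$

where $a_d(k)=1$ if $\bar x(k)\le \frac1{L\beta d}$, and $a_d(k)=0$ otherwise. Degree $d$ is called *active* when $a_d(k)=1$. $\square$

We write the thresholds as

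$$\theta_j:=\frac1{L\beta d_j}\quad(1\le j\le p),\qquad \theta_{p+1}:=0,$$

so that $\theta_1>\dots>\theta_{p+1}$. If $\theta_{j+1}<\bar x\le\theta_j$, the active degrees are exactly those in $\mathcal D_j:=\{d_1,\dots,d_j\}$. If $\bar x>\theta_1$, no degree is active.

## 3. Analysis of Equilibria and Extinction

The theorem is phrased in terms of the truncated systems on $[0,1]^j$, $1\le j\le p$, in which only the degrees in $\mathcal D_j$ are present and all of them are active:

$$x_d(k+1)=(1-\delta)\,x_d(k)+\big(1-x_d(k)\big)\,\beta d\sum_{t\in\mathcal D_j}m_tx_t(k),\qquad d\in\mathcal D_j.\tag{3.1}$$

We need only their fixed points.

**Proposition 3.1.** *Let $\beta,\delta\in(0,1]$. The system (3.1) has an endemic equilibrium if and only if $\delta<\beta\sum_{d\in\mathcal D_j}d\,m_d$. This equilibrium, denoted $x^*(\mathcal D_j)$, is unique and has positive entries. Set $y_j:=\sum_{d\in\mathcal D_j}m_d\,x_d^*(\mathcal D_j)$ when it exists, and $y_j:=0$ otherwise. Then $y_1\le y_2\le\dots\le y_p$.* $\square$

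See Appendix A.1 for the proof. The number $y_j$ is written $\bar x^{**}(\mathcal D_j)$ in [1]. With this notation, the main theorem reads as follows.

**Theorem 3.2** ([1, Theorem 4.9]). *Let $\beta,\delta\in(0,1]$, $\beta d_p\le1$ and $L>0$. Then $[0,1]^p$ is invariant under (2.1), and the following hold.*

1. *If $\delta\ge\beta d_{\rm avg}$, then $\mathbf 0$ is the only equilibrium. It is asymptotically stable and attracts every state in $[0,1]^p$.*

2. *If $\delta<\beta d_{\rm avg}$, let $r\in\{1,\dots,p\}$ be the largest index with $y_r\le\theta_r$. An endemic equilibrium exists if and only if either $r=p$, or $r<p$ and $y_r\in(\theta_{r+1},\theta_r]$. It is then unique, and its entries are*

$$x_d=\begin{cases}x_d^*(\mathcal D_r),& d\le d_r,\\ 0,& d>d_r.\end{cases}\tag{3.2}$$

*If the index $r$ in part 2 does not exist, a case left implicit in [1], there is no endemic equilibrium.*

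*Proof.* If $x(k)\in[0,1]^p$, then (2.1) expresses $x_d(k+1)$ as a convex combination of $1-\delta$ and $a_d(k)\beta d\,\bar x(k)$. Both lie in $[0,1]$, so $[0,1]^p$ is invariant.

**Part 1.** Multiply (2.1) by $m_d$ and sum over $d$. Using in turn $a_d(k)\le1$, $d\ge1$ and $\beta d_{\rm avg}\le\delta$, we get

$$\begin{aligned}
\bar x(k+1)&\le(1-\delta)\,\bar x(k)+\beta\,\bar x(k)\sum_{d\in\mathcal D}m_d\,d\,\big(1-x_d(k)\big)\\
&\le(1-\delta)\,\bar x(k)+\beta\,\bar x(k)\big(d_{\rm avg}-\bar x(k)\big)\\
&\le\bar x(k)-\beta\,\bar x(k)^2 .
\end{aligned}\tag{3.3}$$

Hence $\bar x(k)$ is nonincreasing. Its limit $\ell\ge0$ satisfies $\ell\le\ell-\beta\ell^2$, so $\ell=0$. On $[0,1]^p$, the prevalence equals the norm $\sum_d m_d|x_d|$. Thus the norm of every trajectory tends monotonically to zero. This gives stability and global attraction, and it excludes any other equilibrium.

**Part 2.** A state with $\bar x>\theta_1$ is mapped to $(1-\delta)x\ne x$, so it is not an equilibrium. Every other nonzero state satisfies $\theta_{j+1}<\bar x\le\theta_j$ for exactly one $j$. By (2.1), such a state is fixed if and only if its entries outside $\mathcal D_j$ vanish and its entries in $\mathcal D_j$ form a fixed point of (3.1). By Proposition 3.1, the endemic equilibria are therefore exactly the vectors $x^*(\mathcal D_j)$, padded with zeros, for the indices $j$ such that

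$$\theta_{j+1}<y_j\le\theta_j.\tag{3.4}$$

Here (3.4) forces $y_j>0$, so $x^*(\mathcal D_j)$ does exist.

If (3.4) holds, then $y_i\ge y_j>\theta_{j+1}\ge\theta_i$ for all $j<i\le p$. Hence $r$ exists and $j=r$. It follows that (3.2) is the only possible endemic equilibrium, and that it occurs precisely when $r$ exists and $y_r>\theta_{r+1}$. For $r<p$, this is the stated condition. For $r=p$, it reads $y_p>0$, which holds because $\delta<\beta d_{\rm avg}$. $\square$

**Remark 3.3.** Under the assumptions of part 1, inequality (3.3) gives two further conclusions.

- We have $y-\beta y^2\le y/(1+\beta y)$ for $y\ge0$, and the right side is increasing in $y$. By induction,
$$\bar x(k)\le\frac{\bar x(0)}{1+k\beta\,\bar x(0)},\qquad k\ge0,$$
even in the critical case $\delta=\beta d_{\rm avg}$.

- The proofs of invariance and of part 1 use only $0\le a_d(k)\le1$. Extinction and the bound above therefore hold for (2.1) with arbitrary activation probabilities $a_d(k)\in[0,1]$. This includes the rule in [1] under which indifferent nodes activate with probability $1/2$. $\square$

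**Remark 3.4.** In [1], part 1 is deduced from the fact that one step of (2.1) is bounded entrywise by one step of (3.1) with $j=p$, taken from the same state. This bound is correct. However, the update map of (3.1) need not preserve order under the assumptions of the theorem, so the bound cannot simply be iterated. Appendix A.2 gives an example in which domination fails at the second step. The issue does not arise for (3.3), which involves only one trajectory. $\square$

## 4. Discussion and Conclusion

Both parts of Theorem 3.2 reduce to statements about the prevalence. At or below the epidemic threshold it is a Lyapunov function for every switching pattern, and above the threshold it determines the endemic equilibrium. We point out two limits of the argument.

- Like the original theorem, Theorem 3.2 makes no claim about the stability of the endemic equilibrium. The conjectures of [1] on stability and on sliding behavior are not addressed here.
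- The reduction to one variable uses the rank-one form $\beta d\,m_t$ of the transmission coefficients. It does not replace the results of [2, 3] for general contact networks.

## References

[1] A. R. Hota, T. Sneh, and K. Gupta, "Impacts of game-theoretic activation on epidemic spread over dynamical networks," arXiv:2011.00445, 2020. Numbering refers to the revised version.

[2] P. E. Paré, J. Liu, C. L. Beck, B. E. Kirwan, and T. Başar, "Analysis, identification, and validation of discrete-time epidemic processes," arXiv:1710.11149, 2017.

[3] F. Liu, S. Cui, X. Li, and M. Buss, "On the stability of the endemic equilibrium of a discrete-time networked epidemic model," arXiv:2001.07451, 2020.

[4] A. Satapathi and A. R. Hota, "Game-theoretic protection adoption against networked SIS epidemics," arXiv:2407.03126, 2024.

[5] R. Pastor-Satorras and A. Vespignani, "Epidemic spreading in scale-free networks," *Physical Review Letters*, vol. 86, pp. 3200–3203, 2001.

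[6] H. Guo, M. Y. Li, and Z. Shuai, "Global stability of the endemic equilibrium of multigroup SIR epidemic models," *Canadian Applied Mathematics Quarterly*, vol. 14, no. 3, 2006.

[7] A. Fall, A. Iggidr, G. Sallet, and J. J. Tewa, "Epidemiological models and Lyapunov functions," *Mathematical Modelling of Natural Phenomena*, vol. 2, no. 1, 2007.

## Appendix A. Details deferred from Section 3

### A.1. Proof of Proposition 3.1

*Proof.* Let $x\in[0,1]^j$ be nonzero, and put $y=\sum_{d\in\mathcal D_j}m_dx_d>0$. Then $x$ is fixed by (3.1) if and only if $\delta x_d=(1-x_d)\beta d\,y$ for all $d\in\mathcal D_j$, that is,

$$x_d=\frac{\beta d\,y}{\delta+\beta d\,y},\qquad d\in\mathcal D_j.\tag{A.1}$$

Conversely, for any $y>0$, formula (A.1) defines a vector in $(0,1)^j$ with $\sum_{d\in\mathcal D_j}m_dx_d=y\,f_j(y)$, where

$$f_j(y):=\sum_{d\in\mathcal D_j}\frac{m_d\,\beta d}{\delta+\beta d\,y}.$$

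The endemic equilibria thus correspond one-to-one to the positive roots of $f_j(y)=1$. On $[0,\infty)$, the function $f_j$ is continuous and decreases strictly to $0$. A positive root therefore exists if and only if $f_j(0)>1$, which is the stated condition, and it is then unique.

Whether or not such a root exists, $y_j=\min\{y\ge0: f_j(y)\le1\}$. For $j<p$ we have $f_j\le f_{j+1}$, and hence $y_j\le y_{j+1}$. $\square$

### A.2. Example for Remark 3.4

Take $\mathcal D=\{1,2\}$, $(m_1,m_2)=(\frac9{10},\frac1{10})$, $\beta=\frac12$, $\delta=1$ and $L=3$. Then $\beta d_p=1$ and $\beta d_{\rm avg}=\frac{11}{20}<\delta$, so part 1 of Theorem 3.2 applies. The thresholds are $\theta_1=\frac23$ and $\theta_2=\frac13$.

Let $x(k)$ follow (2.1) and let $z(k)$ follow (3.1) with $j=2$, both starting from $(\frac59,0)$. The initial prevalence is $\frac12$, so only degree $1$ is active in (2.1), and

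$$x(1)=\big(\tfrac19,0\big),\qquad z(1)=\big(\tfrac19,\tfrac12\big).$$

Now $\bar x(1)=\frac1{10}$, so both degrees are active, while $\bar z(1)=\frac3{20}$. Consequently,

$$x_2(2)=\tfrac1{10}>\tfrac3{40}=z_2(2).$$
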